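\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\rk}{\operatorname{rk}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal aggregations for random integer programs]
{Optimal aggregations of the discrete Farkas lemma
for random integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Lasserre and Zeron decide whether $Ax=b$ has a solution $x\in\nn^n$ by a
flow system with $s=\prod_{i=1}^m(1+b_i)$ equations. They multiply it by a
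matrix $M$, keep some of the rows, and ask which $M$ to use. We determine
what the best choice achieves in two random models with $m$ and $n$ fixed.
In the first, $n\geq C(m)\eps^{-2}$, the entries of $A$ are uniform in
$\{1,\ldots,R\}$ with $R$ large, and $b$ is random with entries close to
$nR^{n/(n-m)}/600$. If the rows depend only on $b$ and the first $j$
columns of $A$, then with high probability $s^{1-j/n-\eps}$ rows of any
kind fail to prove infeasibility, whereas $s^{1-j/n+\eps}$ rows, one linear
and the others trigonometric, succeed. In the second, an optimal basis $B$
is known, $b$ is a typical point deep in its cone, and $d\geq m+3$ unseen
random columns have unit cost. When the columns generate $\zz^m$, the best
$r\leq|\det B|$ rows raise the linear programming bound by an amount of
order $r^{1/d}$.
\end{abstract}
\maketitle

\section{Introduction}
The Farkas lemma refutes every infeasible system $Ax=b$, $x\geq0$, with a
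function taken from one small space, that of the linear forms on $\rr^m$.
The space is known before $A$ is, and only the coefficients have to be
found. This paper asks how large such a space has to be when $x$ is
required to be integral.

Let $A\in\nn^{m\times n}$ and $b\in\nn^m$. By Lasserre's discrete Farkas
lemma \cite{lasserre}, the system $Ax=b$ has a solution in $\nn^n$ exactly
when a network flow system $\Theta\y=\bb$, $\y\geq0$, is feasible. That
system has one equation for each of the $s=\prod_i(1+b_i)$ integer points
of the box $[0,b]$. Lasserre and Zeron \cite{lz} pass to
$M\Theta\y=M\bb$ with $M$ invertible, and observe that a few of the new
equations may already be inconsistent. A Vandermonde matrix gives
polynomial certificates and a hierarchy of linear programs that starts at
the usual relaxation. Its transpose gives exponential certificates. They
raise the question of how $M$ should be chosen, and leave open whether
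their hierarchy is of computational use.

A row of $M$ is a function on the box, so keeping $r$ rows means looking
for a certificate in a space $V$ of functions of dimension $r$. Several
well known methods are of this form. They include Gomory's group relaxation
\cite{gomory}, its relaxations to smaller groups \cite{gsw}, state-space
relaxation \cite{cmt}, and approximate dynamic programming with fixed basis
functions \cite{ss,fvr}. We prove bounds that hold for all spaces $V$, with
no assumption on the degree, smoothness, size or computability of their
elements.

We know of no earlier bounds of this kind for a fixed number of variables.
Lower bounds for extended formulations of knapsack polytopes \cite{pv,pp}
count inequalities and let $n$ grow. For fixed $n$ the integer hull has
only polylogarithmically many vertices \cite{chkm}, and feasibility is
decidable in polynomial time \cite{lenstra}. Nisan and Segal \cite{ns}
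bound the dimension of price spaces by communication arguments, which
cannot exceed the length of the input. The closest tool is Forster's bound
on sign rank \cite{forster}, since a certificate separates $A\nn^n$ from
$b-A\nn^n$. On a domain of $s$ points that bound never exceeds $\sqrt s$.

\subsection*{Contribution}
We obtain matching lower and upper bounds in two random models.

\vspace{1em}$\bullet$
The first result concerns certificates (Theorem~\ref{main}). Fix $m$,
$\eps$ and $n\geq C(m)\eps^{-2}$. Let the entries of $A$ be uniform in
$\{1,\ldots,R\}$ with $R$ large, and let $b$ be random with entries close
to $nR^{n/(n-m)}/600$. For $m=1$, the typical Frobenius number has the same
order in $R$ \cite{marklof}. Suppose that $V$ is chosen knowing only $b$
and the first $j$ columns of $A$. Then, with probability exponentially
close to one in $n$, the system is infeasible and the dimension needed to
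prove it lies between
\begin{equation}\label{law}
s^{1-j/n-\eps}\quad\hbox{and}\quad s^{1-j/n+\eps}.
\end{equation}
The upper bound is attained by exponentials $u\mapsto z^u$ at roots of
unity, together with one linear function. So on these instances the
exponential rows of \cite{lz}, moved to the unit circle, are optimal up to
a factor $s^{2\eps}$. The case $j=0$ shows that no matrix $M$ chosen
independently of $A$ gives a hierarchy that decides these instances within
its first $s^{1-\eps}$ rows.

\vspace{1em}$\bullet$
The second result concerns the speed of a hierarchy (Theorem~\ref{rate}).
Here an optimal basis $B$ of the linear relaxation is known, and $b$ lies
deep in its cone. There are $d\geq m+3$ nonbasic columns, which have unit
cost and are uniform in the fundamental parallelepiped of $B$. When the
columns generate $\zz^m$, any $r\leq|\det B|$ rows chosen from $B$ and $b$
raise the linear programming bound by $O(r^{1/d})$, with probability as
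close to one as we wish. Rows built from characters of Gomory's group
attain this order for most $b$.

\vspace{1em}
Some restriction on what $V$ may depend on is necessary, because the
indicator function of $A\nn^n$ refutes every infeasible $b$ by itself.
We do not prove (\ref{law}) for small $n$, or for right-hand sides of
smaller order.

\subsection*{The method}
A certificate may vary by arbitrarily large factors across the box, so no
norm fixed in advance controls it. The lower bound in (\ref{law}) overcomes
this in three steps.

\textbf{\{1\}} On each of a few small cubes we choose weights for which no
single point carries much of $V$. This is the scaling of Barthe
\cite{barthe} and Forster \cite{forster}.

\textbf{\{2\}} We show that all the relevant translates of the semi-group
reproduce the weighted mean and variance of every $f\in V$. We build weights
on the semi-group by periodizing a kernel over the lattice
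$\ker A\cap\zz^n$, in the manner of Banaszczyk \cite{bana}. The key point
is that a product of characters, each compressed to $V$, is negligible as
soon as it involves $1/\eps$ independent vectors of the dual lattice.

\textbf{\{3\}} We compare two cubes placed between $0$ and $b$. Whichever
has the larger variance, monotonicity of $f$ forces $f(0)\leq f(b)$.

\section{Notation and definitions}

We write $A_k$ for the $k$th column of $A$, $A'$ for its transpose, $\one$
for a vector of ones, $|\cdot|$ for the Euclidean norm, and
$e(t):=\exp(2\pi it)$. For a matrix, $\|\cdot\|$ is the operator norm and
$\|\cdot\|_F$ is the Frobenius norm.

\subsection*{Aggregated systems}
An \textit{arc} is a pair $(k,u)$ with $u\in\nn^m$ and $u+A_k\leq b$.

\begin{definition}
Let $V$ be a linear space of real functions on $\nn^m$. The
\emph{$V$-system} asks for $\y=(y[k,u])\geq0$, indexed by the arcs, such
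that
\begin{equation}\label{system}
\sum_{(k,u)}y[k,u]\,\big(f(u+A_k)-f(u)\big)\,=\,f(b)-f(0)
\quad\forall\,f\in V.
\end{equation}
A \emph{certificate} is a function $f$ with $f(u+A_k)\geq f(u)$ on every
arc and $f(b)<f(0)$.
\end{definition}

A subsystem of $M\Theta\y=M\bb$ is the $V$-system for the span $V$ of the
selected rows of $M$. Polynomials of bounded degree give the hierarchy of
\cite{lz}. That paper also allows a box larger than $[0,b]$, which only
adds variables, so our negative results hold for it too.

By the Farkas lemma, the $V$-system is infeasible if and only if $V$
contains a certificate. For costs $c\geq0$, let $J_V$ be the infimum of
$\sum c_k\,y[k,u]$ over the $V$-system. It is a lower bound on the integer
optimum, and linear programming duality gives
\begin{equation}\label{dual}
J_V=\sup\{f(b)-f(0):f\in V,\ f(u+A_k)-f(u)\leq c_k\hbox{ on every arc}\}.
\end{equation}

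\subsection*{Two classical tools}
The first is a form of the scaling theorem of \cite{barthe,forster}.

\begin{lemma}\label{scaling}
Let $W$ be a space of real functions on a finite set $I$ that contains the
constants and has dimension at most $r$. There is a probability vector
$\omega$ on $I$ such that the orthogonal projection $P$ of $\rr^I$ onto
$\sqrt\omega\,W$ has all diagonal entries at most $r/|I|$.
\end{lemma}

\begin{proof}
For $X\subset I$ let $\rk X$ be the dimension of $W|_X$. Take a minimal
nonempty $X$ with $\rk X\leq r|X|/|I|$, and put $\vartheta:=\rk X/|X|$. Let
$v_u$ be the vector of values at $u$ of a basis of $W|_X$. The function
$$\Psi(t):=\log\det\sum_{u\in X}\exp(t_u)\,v_uv_u'
-\vartheta\sum_{u\in X}t_u,\qquad t\in\rr^X,$$
does not change when a constant is added to $t$. Expand the determinant by
the Cauchy--Binet formula, and keep the basis chosen greedily in order of
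decreasing $t_u$. This gives
$$\Psi(t)\geq\int_{\min t}^{\max t}
\big(\rk\{u:t_u>a\}-\vartheta\,|\{u:t_u>a\}|\big)\,da-\hbox{const}.$$
By minimality of $X$ the integrand is bounded below by a positive constant,
so $\Psi$ attains its minimum. At a minimizer let $\omega_u$ be
proportional to $\exp(t_u)$ on $X$ and zero elsewhere. Then
$0=\partial\Psi/\partial t_u=P(u,u)-\vartheta$ for $u\in X$, and $P(u,u)=0$
for $u\notin X$.
\end{proof}

The second is Blichfeldt's inequality \cite{blich}. If the integer points
of a convex body $K\subset\rr^d$ span $\rr^d$ affinely, their number is at
most $d!\operatorname{vol}K+d$, and hence at most
$(d+1)!\operatorname{vol}K$. For $\Gamma\in\rr^{q\times m}$ and $t>0$ put
$$\mathcal B(\Gamma,t):=\{(a,z)\in\zz^m\times\zz^q:
\|a\|_\infty\leq R,\ \|\Gamma a+z\|_\infty\leq t\}.$$
We say that $\mathcal B(\Gamma,t)$ \textit{covers} $a$ if it contains some
pair $(a,z)$. If $\mathcal B(\Gamma,t)$ spans $\rr^{m+q}$ and $a$ is
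uniform in $\{1,\ldots,R\}^m$, then Blichfeldt's inequality gives
\begin{equation}\label{cover}
\Pr[\,\mathcal B(\Gamma,t)\hbox{ covers }a\,]
\,\leq\,(m+q+1)!\,2^{m+q}\,t^q.
\end{equation}
Both spanning and covering depend only on $\Gamma$ modulo integers.

\section{Certificates for random systems $\{Ax=b,\ x\in\nn^n\}$}

In this section the entries of $A$ are independent and uniform in
$\{1,\ldots,R\}$. Put
$$L:=R^{m/(n-m)},\qquad S:=L^n=(LR)^m,\qquad\kappa:=1/600,$$
$$Q:=\{b\in\zz^m:\kappa nLR\leq b_i\leq(\kappa n+2)LR\ \ \forall\,i\}.$$
We always assume $\kappa n\geq96m$. Then $|Q|\geq S$, and
$S\leq s\leq n^mS$ for $b\in Q$. The integer $R$ is large in terms of
$m,n,\eps$. The words ``bounded'' and $O(\cdot)$ refer to constants that
depend on $m,n,\eps$ only.

\subsection{Typical matrices}
Suppose that $A\zz^n=\zz^m$. Let $A^+:=A'(AA')^{-1}$, and let
$\pr x:=x-A^+Ax$ be the orthogonal projection onto $E:=\ker A$. Let
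$\Lambda:=E\cap\zz^n$, and let $\Lambda^*\subset E$ be its dual lattice.
For $w\in\Lambda^*$ and $x\in\zz^n$, the residue of $w\cdot x$ modulo $1$
depends only on $Ax$. So there is a homomorphism $w\mapsto\theta_w$ from
$\Lambda^*$ to $(\rr/\zz)^m$ with $w\cdot x\equiv\theta_w\cdot Ax$ for all
$x\in\zz^n$. Equivalently,
\begin{equation}\label{theta}
w\,=\,z+A'\theta_w\quad\hbox{for some }z\in\zz^n.
\end{equation}

\begin{lemma}\label{typical}
There are $c_0,c_1,n_0>0$, depending only on $m$, such that for $n\geq n_0$
and large $R$ the following hold with probability at least
$1-\exp(-c_1n)$.
\begin{description}
\item[(i)] $A\zz^n=\zz^m$, and
$\|A^+v\|_\infty\leq24m\|v\|_\infty/(nR)$ for all $v\in\rr^m$.
\item[(ii)] Every $b\in Q$ equals $Ax$ for some real $x\geq\kappa L\one$.
\item[(iii)] At most $4^{-n}S$ points of $A\nn^n$ lie in
$[0,2\kappa nLR]^m$.
\item[(iv)] Every nonzero $w\in\Lambda^*$ has $|w|\geq c_0\sqrt n/L$.
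\end{description}
\end{lemma}

We call such a matrix \textit{typical}.

\begin{proof}
We discard finitely many events, each of probability exponentially small in
$n$. The covariance matrix of a column is $(R^2-1)/12$ times the identity.
By Hoeffding's inequality for the entries of $AA'$ and of $A\one$, we may
assume
\begin{equation}\label{hoeff}
\lambda_{\min}(AA')\geq\frac{nR^2}{24},\qquad
\Big\|A\one-\frac{nR}2\one\Big\|_\infty\leq\frac{nR}{100m}.
\end{equation}
This gives the bound on $A^+$ in (i). For (ii) take
$x:=2\kappa L\one+A^+(b-2\kappa LA\one)$. The entries of the second term
are at most $48mL/n+\kappa L/2\leq\kappa L$ in absolute value.

Since $\ee(R/A_{1;k})^{1/2}\leq2$, Markov's inequality lets us assume
$\prod_kA_{1;k}\geq(R/16)^n$. Comparing with the volume of a simplex, the
number of $x\in\nn^n$ with $(Ax)_1\leq2\kappa nLR$ is at most
$$\frac{(3\kappa nLR)^n}{n!\,\prod_kA_{1;k}}
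\,\leq\,(131\kappa)^nL^n\,\leq\,4^{-n}S.$$
This is (iii).

Put $\beta:=1/(48m)$, and call $X\subset\{1,\ldots,n\}$ large if
$|X|\geq(1-\beta)n$. By (\ref{hoeff}), the submatrix $A_X$ of a large set
has $\lambda_{\min}(A_XA_X')\geq nR^2/48$. If its columns do not generate
$\zz^m$, they all lie in the kernel of a nonzero linear form modulo a prime
$p\leq m!R^m$. The probability that this happens for some large $X$ is at
most
$$\binom n{\lfloor\beta n\rfloor}\sum_{p\leq m!R^m}
p^m\Big(\frac1p+\frac1R\Big)^{(1-\beta)n}.$$
The binomial coefficient is at most $1.11^n$. The primes $p\leq R/4$
contribute at most $C(m)(5/8)^{(1-\beta)n}$ to the sum. The contribution of
the others tends to zero with $1/R$ if $n>2m(m+1)$. So we may assume that
every large set of columns generates $\zz^m$, which completes (i).

For (iv) put $\alpha:=c_0/L$ and $h_0:=\lceil\beta^{-1/2}\rceil$. Suppose
that $w=z+A'\theta$ is a nonzero vector of $\Lambda^*$ with
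$|w|\leq\alpha\sqrt n$. The set $X:=\{k:|w_k|\leq h_0\alpha\}$ is large. We
claim that the points $(A_k,z_k)$, $k\in X$, span $\rr^{m+1}$. If not, then
$z_X=A_X'\theta^0$ for some $\theta^0$, which is integral because $A_X$
generates $\zz^m$. After changing $\theta$ by $\theta^0$ we may assume
$z_X=0$. Then $|A_X'\theta|\leq\alpha\sqrt n$, so $|\theta|\leq7\alpha/R$.
The integer vector $z=w-A'\theta$ is then $O(\alpha)$, hence zero. This
puts $w$ in $E\cap E^\perp$, a contradiction.

Now take $\theta\in[0,1)^m$ and round it, with error at most $\alpha/(mR)$
in each entry, to a point $\tilde\theta$ of a fixed grid with at most
$(2mR/\alpha)^m$ points. By the claim,
$\mathcal B(\tilde\theta',(h_0+1)\alpha)$ spans. The integers
$h_k:=h_0+1+\lceil|w_k|/\alpha\rceil$ have sum at most $(h_0+3)n$, and
$\mathcal B(\tilde\theta',h_k\alpha)$ covers $A_k$. There are at most
$2^{(h_0+3)n}$ sequences $(h_k)$, each with product at most $(h_0+3)^n$. By
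(\ref{cover}) and a union bound, the probability of all this is at most
$C(m)^n\alpha^{n-m}R^m=C(m)^nc_0^{n-m}$. This is below $2^{-n}$ if $c_0$ is
small enough.
\end{proof}

\subsection{Weights carried by the semi-group}
Fix $0<\eps\leq1/2$ and put
$$\rho:=\lceil1/\eps\rceil,\qquad\ell:=\frac{10L}{c_0\sqrt n},\qquad
H:=25m\rho\ell,\qquad h:=\lfloor\ell R\rfloor.$$
Let $Y\in\rr^n$ have independent entries, each a sum of $2\rho$ independent
uniform variables on $[-\ell/2,\ell/2]$. Its Fourier transform is
$$\psi(w):=\prod_{k=1}^n\Big(\frac{\sin\pi\ell w_k}{\pi\ell w_k}\Big)^{2\rho}
\leq\,\prod_{k=1}^n(1+\ell^2w_k^2)^{-\rho}\,\leq\,|\ell w|^{-2\rho}.$$

Let $A$ be typical. Then $\|\pr Y\|_\infty\leq H$, and distinct points of
$\ell\Lambda^*$ are at distance at least $10$. A subspace $U$ of dimension
at most $\rho$ contains at most $(2i+3)^\rho\leq(5i)^\rho$ of these points
with norm below $10(i+1)$, for each $i\geq1$. Hence
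\begin{equation}\label{lowrank}
\sum_{0\neq w\in\Lambda^*\cap U}\psi(w)\,\leq\,\sum_{i\geq1}(20i)^{-\rho}
\,\leq\,\frac1{200}.
\end{equation}
Each unit cube of $\rr^n$ contains boundedly many points of
$\ell\Lambda^*$. So the product bound on $\psi$ gives a bounded $C_1$ with
\begin{equation}\label{tail}
\sum_{w\in\Lambda^*,\ |\ell w|>C_1}\psi(w)\,\leq\,\frac1{200}.
\end{equation}
The set $\mathcal F:=\{w\in\Lambda^*:0<|\ell w|\leq C_1\}$ has at most $K$
elements, where $K\geq1$ is bounded.

For $v\in\zz^m$ and $x^0\in\rr^n$ define
$$\nu(v;x^0):=\sum_{w\in\Lambda^*}\psi(w)\,e(-w\cdot x^0)\,
e(\theta_w\cdot v).$$
If $x\in\zz^n$ solves $Ax=v$, this is the value at $\pr(x-x^0)$ of the
continuous density of $\pr Y$ on the torus $E/\Lambda$. It is therefore
nonnegative. When it is positive, $x$ can be chosen so that
$\|\pr(x-x^0)\|_\infty\leq H$. Since $x-x^0=\pr(x-x^0)+A^+(v-Ax^0)$,
Lemma~\ref{typical}(i) shows that
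\begin{equation}\label{support}
x^0\geq3H\one,\quad\|v-Ax^0\|_\infty\leq2h,\quad\nu(v;x^0)>0
\quad\Longrightarrow\quad v\in A\nn^n.
\end{equation}

We call \textit{weight} any function of the form $u\mapsto\nu(u-t;x^0)$ or
$u\mapsto\nu(t-u;x^0)$, with $t\in\zz^m$. Every weight can be written as
\begin{equation}\label{weight}
\nu(u)=1+\sum_{w\neq0}\psi(w)\,\eta_w\,e(\theta_w\cdot u),
\qquad|\eta_w|=1,\quad\eta_{-w}=\overline{\eta_w}.
\end{equation}
The next lemma says that a space of small dimension cannot distinguish any
weight from the constant $1$. Functions on $I$ act on $\mathbb C^I$ as
diagonal matrices.

\begin{lemma}\label{spectral}
Let $I\subset[0,O(LR)]^m$ be a fixed set of $h^m$ integer points, let
$0\leq j\leq n$, and put $r:=2S^{1-j/n-\eps}$. Let $P$ be an orthogonal
projection on $\rr^I$ that depends only on $A_1,\ldots,A_j$ and has all
diagonal entries at most $\vartheta:=r/|I|$. The probability that $A$ is
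typical and that $\|P(\nu-1)P\|>1/50$ for some weight $\nu$ is
$O(S^{-\eps})$.
\end{lemma}

\begin{proof}
Condition on $A_1,\ldots,A_j$. For $\theta\in(\rr/\zz)^m$ let
$T(\theta):=P\chi_\theta P$, where $\chi_\theta(u):=e(\theta\cdot u)$.
Choose a bounded integer $p$ with $2K^\rho\leq2^p$, and put
$\zeta:=\frac12(100K)^{-p}$. Call a typical matrix $A$ \textit{bad} if there
are $w_1,\ldots,w_p\in\mathcal F$ that span a space of dimension at least
$\rho$ and satisfy $\|T(\theta_{w_1})\cdots T(\theta_{w_p})\|>\zeta$.

Suppose that $A$ is typical and not bad. Given a weight (\ref{weight}),
consider the Hermitian matrix
$X:=\sum_{w\in\mathcal F}\psi(w)\eta_wT(\theta_w)$ and expand $X^p$. The
words $(w_1,\ldots,w_p)$ of rank below $\rho$ span at most $K^\rho$
different subspaces. By (\ref{lowrank}),
$$\|X\|^p=\|X^p\|\leq K^\rho\,200^{-p}+K^p\zeta\leq100^{-p}.$$
With (\ref{tail}) this gives $\|P(\nu-1)P\|\leq1/50$. It remains to bound
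the probability that $A$ is bad.

\vspace{1em}\textit{Reduction to boundedly many patterns.}
Take a word showing that $A$ is bad. Let $i_1<\cdots<i_\rho$ be the
positions where the rank of its initial segments reaches $1,\ldots,\rho$.
Delete the letters after position $i_\rho$. The norm of the product does
not decrease, since each $T(\theta)$ is a contraction.

There are $v_1,\ldots,v_\rho$ such that, for each $a$, the vectors
$v_1,\ldots,v_a$ form a basis of the intersection of $\Lambda^*$ with the
span of $w_{i_1},\ldots,w_{i_a}$, and
$v_a\in[0,1]w_{i_1}+\cdots+[0,1]w_{i_a}$; see \cite[Ch.~I]{cassels}. Write
$w_i=\sum_ag_{ia}v_a$ with integers $g_{ia}$. Then
\begin{equation}\label{triangular}
g_{ia}=0\ \hbox{ for }i<i_a,\qquad g_{i_aa}\neq0.
\end{equation}
The vectors $\ell v_a$ are bounded. Their Gram determinant is bounded away
from zero by Minkowski's theorem. So the $g_{ia}$ are bounded, and it
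suffices to treat one fixed integer matrix $(g_{ia})$ satisfying
(\ref{triangular}).

\vspace{1em}\textit{Uniform frequencies.}
For $\Gamma\in(\rr/\zz)^{\rho\times m}$ with rows $\Gamma_a$, let
$U_i(\Gamma)$ be the product of the first $i$ matrices
$T(\sum_ag_{1a}\Gamma_a),\,T(\sum_ag_{2a}\Gamma_a),\ldots$, with $U_0:=P$.
Put $\Phi(\Gamma):=\|U_{i_\rho}(\Gamma)\|$.

Let $\Gamma$ be uniform. Given $\Gamma_1,\ldots,\Gamma_{a-1}$, the matrix
$U_{i_a-1}$ is fixed and the frequency $\theta$ of the next factor is
uniform, by (\ref{triangular}). The average of
$\chi_\theta P\chi_\theta^*$ is the diagonal part of $P$, so the average of
$T(\theta)T(\theta)^*$ has norm at most $\vartheta$. Therefore
$$\ee\|U_{i_a}\|_F^2\,\leq\,\vartheta\;\ee\|U_{i_a-1}\|_F^2.$$
The other factors do not increase the Frobenius norm, and
$\|P\|_F^2=\operatorname{tr}P\leq r$. Hence
\begin{equation}\label{moment}
\int\Phi(\Gamma)^2\,d\Gamma\,\leq\,r\,\vartheta^\rho.
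\end{equation}

\vspace{1em}\textit{The actual frequencies.}
Let $A$ be bad with the given pattern, and let $\Gamma^0$ have rows
$\theta_{v_a}$. Then $\Phi(\Gamma^0)>\zeta$. Write
$v_a=z^a+A'\theta_{v_a}$ as in (\ref{theta}). The vectors $\pr z^a=v_a$ are
independent, so the $n$ points $(A_k,z^1_k,\ldots,z^\rho_k)$ span
$\rr^{m+\rho}$. Also $\|v_a\|_\infty=O(1/L)$, and $\Phi$ has Lipschitz
constant $O(LR)$. Consequently there are a bounded $C_2$ and a cube around
$\Gamma^0$, with side of order $1/(LR)$, on which
\begin{itemize}
\item $\Phi(\Gamma)>\zeta/2$ and $\mathcal B(\Gamma,C_2/L)$ spans;
\item $\mathcal B(\Gamma,C_2/L)$ covers $A_{j+1},\ldots,A_n$.
\end{itemize}
The measure of this cube is of order $S^{-\rho}$.

The first condition does not involve $A_{j+1},\ldots,A_n$. By
(\ref{moment}) it defines a set of measure $O(r\vartheta^\rho)$. For each
$\Gamma$ in that set, the second condition has probability
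$O(L^{-\rho(n-j)})$, by (\ref{cover}). Fubini's theorem and Markov's
inequality now bound the probability of being bad by
$$O\big(S^\rho\,r\vartheta^\rho L^{-\rho(n-j)}\big)
=O\big(r\,(\vartheta L^j)^\rho\big)=O(rS^{-\eps\rho})=O(S^{-\eps}).$$
Here we used that $|I|$ is of order $S$ and that $L^j=S^{j/n}$.
\end{proof}

\subsection{The main result}
We first show that a small space accepts all the integer points of a
translate of the real cone at once.

\begin{theorem}\label{cone}
There is $C_3$, depending only on $m$, with the following property. Let
$0<\eps\leq1/2$, $n\geq n_0$ and $0\leq j\leq n$, and let $R$ be large in
terms of $m,n,\eps$. Let $V$ depend only on $A_1,\ldots,A_j$ and have
dimension at most $S^{1-j/n-\eps}$. With probability at least
$1-2\exp(-c_1n)$, the $V$-system is feasible for every $b\in\zz^m$ of the
form
$$b=Ax,\qquad x\in\rr^n,\qquad x\geq\frac{C_3L}{\eps\sqrt n}\,\one.$$
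\end{theorem}

\begin{proof}
We may assume $S^{1-j/n-\eps}\geq1$, since otherwise $V=\{0\}$. Tile
$\nn^m$ by cubes of $h^m$ points. Boundedly many of them meet $[0,6HnR]^m$.
On each such cube $I$, apply Lemma~\ref{scaling} to the restriction $W$ of
$V+\rr$, and then Lemma~\ref{spectral}. With the stated probability $A$ is
typical and, on each of these cubes,
\begin{equation}\label{bilinear}
\Big|\sum_I\omega\,(\nu-1)\,g_1g_2\Big|\leq\frac1{50}
\Big(\sum_I\omega g_1^2\Big)^{1/2}\Big(\sum_I\omega g_2^2\Big)^{1/2}
\end{equation}
for all weights $\nu$ and all $g_1,g_2\in W$. Fix such an $A$.

Let $f\in V$ have mean $\mu$ and standard deviation $\sigma$ under
$\omega$. Apply (\ref{bilinear}) with $g_1,g_2\in\{1,f-\mu\}$. Under the
probability vector proportional to $\omega\nu$, the function $f-\mu$ has
mean at most $\sigma/49$ in absolute value and mean square at least
$49\sigma^2/51$. So the set $X:=\{u\in I:\nu(u)>0\}$ satisfies
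\begin{equation}\label{rep}
\min_Xf\leq\mu+\frac\sigma8,\qquad\max_Xf\geq\mu-\frac\sigma8,\qquad
\max_X|f-\mu|\geq\frac\sigma2.
\end{equation}
The same then holds for every subset of $I$ containing $X$.

Choose $C_3$ so that $9H\leq C_3L/(\eps\sqrt n)$, and let $b=Ax$ be as in
the statement. Write $t\preceq u$ if $u-t\in A\nn^n$. Put
$\bar u_i:=3iH\,A\one$ for $0\leq i\leq3$. Let $I_1$ and $I_2$ be the cubes
containing $\lfloor\bar u_1\rfloor$ and $\lfloor\bar u_2\rfloor$, and let
$$I_0:=\{0\},\qquad I_3:=\{u^*\},\qquad
u^*:=b-A\lfloor x-9H\one\rfloor\preceq b.$$
Every point of $I_i$ is within $h$ of $\bar u_i$ in the maximum norm. For
$I_3$ this follows from $nR\leq h$. By Lemma~\ref{typical}(i), the points
of $I_1\cup I_2$ have the form $A\tilde x$ with
$2H\one\leq\tilde x\leq7H\one$. So all four sets lie in $[0,b]$.

Let $i\in\{1,2\}$ and $t\in I_{i'}$ with $i'\neq i$. Use (\ref{support})
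with $x^0=3|i-i'|H\one$. It shows that (\ref{rep}) holds for
$\{u\in I_i:t\preceq u\}$ if $i'<i$, and for $\{u\in I_i:u\preceq t\}$ if
$i'>i$.

Now let $f\in V$ be nondecreasing along the arcs, with mean $\mu_i$ and
standard deviation $\sigma_i$ on $I_i$. Taking $t=0$ and $t=u^*$, we obtain
\begin{equation}\label{ends}
f(0)\leq\mu_i+\sigma_i/8,\qquad f(u^*)\geq\mu_i-\sigma_i/8\qquad(i=1,2).
\end{equation}
Suppose that $\sigma_2\geq\sigma_1$. There is $t\in I_2$ with
$t\preceq u^*$ and $|f(t)-\mu_2|\geq\sigma_2/2$. If
$f(t)\geq\mu_2+\sigma_2/2$, then $f(0)\leq f(t)\leq f(u^*)$. Otherwise,
(\ref{rep}) for $\{u\in I_1:u\preceq t\}$ gives
$$\mu_1-\sigma_1/8\,\leq\,f(t)\,\leq\,\mu_2-\sigma_2/2.$$
Together with (\ref{ends}) this yields
$$f(0)\,\leq\,\mu_2-\sigma_2/2+\sigma_1/4\,\leq\,\mu_2-\sigma_2/4
\,\leq\,f(u^*).$$
The case $\sigma_1\geq\sigma_2$ follows by reversing the order and
replacing $f$ by $-f$. Thus $f(0)\leq f(u^*)\leq f(b)$, and $V$ contains no
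certificate.
\end{proof}

\begin{theorem}\label{main}
For every $m$ there are $c,C>0$ with the following property. Let
$0<\eps\leq1$, $n\geq C\eps^{-2}$ and $0\leq j\leq n$, and let $R$ be large
in terms of $m,n,\eps$. Let $A$ be uniform in $\{1,\ldots,R\}^{m\times n}$,
and let $b$ be uniform in $Q$ and independent of $A$.
\begin{description}
\item[(a)] Let $V$ be any space that depends only on $b,A_1,\ldots,A_j$ and
has dimension at most $s^{1-j/n-\eps}$. With probability at least
$1-\exp(-cn)$, the system $Ax=b$ has no solution in $\nn^n$ and yet $V$
contains no certificate.
\item[(b)] There is a space $V$, depending only on $A_1,\ldots,A_j$ and of
dimension at most $s^{1-j/n+\eps}$, that contains a certificate with
probability at least $1-\exp(-cn)$. It is spanned by $u\mapsto u_1$ and by
real and imaginary parts of functions $u\mapsto z^u$, where the entries of
$z$ are roots of unity.
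\end{description}
\end{theorem}

\begin{proof}
\textbf{(a)} If $A$ is typical, at most a fraction $4^{-n}$ of $Q$ lies in
$A\nn^n$. Next condition on $b$. For large $R$ we have
$\dim V\leq S^{1-j/n-\eps/2}$, so Theorem~\ref{cone} applies with $\eps/2$
in place of $\eps$. If $C$ is large then $\kappa\geq2C_3/(\eps\sqrt n)$,
and Lemma~\ref{typical}(ii) shows that $b$ has the required form.

\vspace{1em}\textbf{(b)}
Put $\gamma:=\eps/8$, $t:=\lfloor L/\log L\rfloor$ and
$q:=\lfloor2\kappa nLR\rfloor+1$. We may assume $m/n\leq\gamma$. Let
$Z:=\sum_{k\leq j}x_kA_k$, with the $x_k$ independent and uniform in
$\{0,\ldots,t-1\}$. For fixed $A$ and $\xi\in(\zz/q\zz)^m$ put
$$\varphi(\xi):=\ee\,e(\xi\cdot Z/q),\qquad
\Xi:=\{\xi:|\varphi(\xi)|\geq S^{-\gamma}\}.$$
Let $V$ be spanned by $u_1$ and by the real and imaginary parts of
$e(\xi\cdot u/q)$ for $\xi\in\Xi$. Since $\Xi=-\Xi$, its dimension is at
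most $|\Xi|+1$.

By Parseval's identity, $|\Xi|$ is at most $S^{2\gamma}q^m$ times the
probability that two independent copies of $Z$ agree. A fixed nonzero
vector lies in the kernel of $A$ with probability at most $R^{-m}$. Since
$q^m=O(S)$ and $SR^{-m}=S^{m/n}$, we get
$$\ee|\Xi|\leq S^{2\gamma}q^m(t^{-j}+R^{-m})=O(S^{1-j/n+3\gamma}).$$
So $|\Xi|+1\leq S^{1-j/n+\eps}$ with probability tending to one as $R$
grows. When this fails we replace $\Xi$ by the empty set.

Let $A$ be typical, let $Z_1,\ldots,Z_p$ be $p:=\lceil4/\gamma\rceil$
independent copies of $Z$, and put
$$f(u):=\Pr[\,u+Z_1+\cdots+Z_p\in A\nn^n\,].$$
This function is nondecreasing along the arcs, and $f(0)=1$. For
$0\leq u\leq b$ the point $u+Z_1+\cdots+Z_p$ lies in $[0,q-1]^m$. By
Lemma~\ref{typical}(iii), the average of $f$ over $Q$ is at most $4^{-n}$.
So $f(b)\leq1/2$ except with probability $2\cdot4^{-n}$.

Expand the indicator function of $A\nn^n$ on $[0,q-1]^m$ in characters
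modulo $q$. On $[0,b]$ this gives
$f(u)=\sum_\xi a_\xi\,\varphi(\xi)^p\,e(\xi\cdot u/q)$ with $|a_\xi|\leq1$.
Let $g\in V$ be the part of this sum with $\xi\in\Xi$. Then
$|f-g|\leq q^mS^{-4}\leq S^{-2}$ on $[0,b]$. All entries of $A$ are at
least $1$, so $\tilde g(u):=g(u)+2S^{-2}u_1$ is nondecreasing along the
arcs. Finally $\tilde g(b)-\tilde g(0)\leq-1/2+O(1/S)<0$.
\end{proof}

\begin{rem}
Take $j=0$. Assign to each $b$ any matrix $M$, with its rows in any order.
By Theorem~\ref{main}(a), the first $s^{1-\eps}$ equations of
$M\Theta\y=M\bb$ have a nonnegative solution for almost all of these
infeasible instances. Adding spaces shows that the same holds if one may
choose, after seeing $A$, among a list of subsystems with at most
$s^{1-\eps}$ equations in total.
\end{rem}

\begin{example}
Let $m=1$ and let the entries of $A$ be coprime. Write $a(u)$ for the least
element of $A\nn^n$ congruent to $u$ modulo $A_1$. The function $u-a(u)$ is
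a certificate for every $b\notin A\nn^n$. It lies in the span of $u$ and
the $A_1$-periodic functions. For $b\in Q$ this space has dimension
$A_1+1=O(s^{1-1/n})$. So the classical reduction modulo one coefficient has
the exponent that Theorem~\ref{main} gives for $j=1$.
\end{example}

\section{The fastest hierarchy of linear programming relaxations}

Let $B\in\nn^{m\times m}$ be nonsingular and put $D:=|\det B|$. We identify
the group $G:=\zz^m/B\zz^m$ with the set $B[0,1)^m\cap\zz^m$, which has $D$
points. Let $N$ have $d$ independent columns, uniform in this set, and
consider
\begin{equation}\label{ip}
J_\bullet:=\min\{x_1+\cdots+x_d:\ Bv+Nx=b,\ v\in\nn^m,\ x\in\nn^d\}.
\end{equation}
If $B^{-1}b\geq0$, the linear relaxation has value zero. So $J_V$ is the
improvement obtained from $V$.

Let $\mathcal E$ be the event that the columns of $N$ generate $G$. The
group has at most $p^m/(p-1)$ subgroups of prime index $p$, so
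$\Pr[\mathcal E]\geq1-2^{m+1-d}$ when $d\geq m+3$. For a function on $G$,
$\|\cdot\|_2$ denotes the $L^2$ norm under the uniform probability.

\subsection{Averages over a random progression}
Given an integer $\ell\geq1$, define
$$\mathcal S^\pm\phi(g):=\ell^{-d}\sum_{x\in\{1,\ldots,\ell\}^d}
\phi(g\pm Nx).$$
For a space $W$ of real functions on $G$, let $\tau^\pm_W(g)$ be the
maximum of $|\mathcal S^\pm\phi(g)|$ over $\phi\in W$ with
$\|\phi\|_2\leq1$.

\begin{lemma}\label{average}
Let $d\geq m+3$, $\gamma>0$ and $r\geq1$. There is an integer
$\ell\leq C(m,d,\gamma)\,r^{1/d}$ such that
$\ee[\one_{\mathcal E}\,\tau^\pm_W(g)^2]\leq\gamma$ for every $g\in G$ and
every fixed space $W$ of functions of mean zero with $\dim W\leq r$.
\end{lemma}

\begin{proof}
We view characters as homomorphisms $\xi:G\to\rr/\zz$. At most $k^m$ of
them satisfy $k\xi=0$. Let $\ell$ be a multiple of $q_0!$, where $q_0$ is
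chosen below. On $\mathcal E$, the operators $\mathcal S^\pm$ annihilate
$e(\xi)$ for every nonzero $\xi$ of order at most $q_0$.

Let $\pi(\xi,\xi')$ be the fraction of pairs $(x,x')\in\{1,\ldots,\ell\}^2$
with $x\xi=x'\xi'$. Let $(\phi_a)$ be an orthonormal basis of $W$, so that
$\tau^\pm_W(g)^2=\sum_a|\mathcal S^\pm\phi_a(g)|^2$. Delete the characters
of order at most $q_0$, expand the squares and average over $N$. Since
$\pi$ is symmetric, this gives
\begin{equation}\label{schur}
\ee[\one_{\mathcal E}\,\tau^\pm_W(g)^2]\leq
\sum_{\operatorname{ord}\xi>q_0}\lambda_\xi\sum_{\xi'}\pi(\xi,\xi')^d,
\qquad\lambda_\xi:=\sum_a|\widehat{\phi_a}(\xi)|^2.
\end{equation}
Here $\lambda_\xi\leq1$ and $\sum_\xi\lambda_\xi\leq r$.

Fix $\xi$ of order $q$. The integer solutions of $x\xi=x'\xi'$ form a
lattice of index $qk$ in $\zz^2$, where $k$ is the order of $\xi'$ modulo
the subgroup generated by $\xi$. Each $k$ arises from at most $qk^m$
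characters $\xi'$. If $\{1,\ldots,\ell\}^2$ contains two independent
solutions, then $\pi(\xi,\xi')\leq6/(qk)$ by Blichfeldt's inequality.
Otherwise the solutions in the square, if there are any, are multiples of
the smallest one. If its larger entry is $h$, then
$\pi(\xi,\xi')\leq1/(h\ell)$, and each $h$ arises from at most $2h^{m+1}$
characters $\xi'$. Therefore
$$\sum_{\xi'}\pi(\xi,\xi')^d\leq\sum_{k\geq1}qk^m\Big(\frac6{qk}\Big)^d
+\sum_{h\geq1}\frac{2h^{m+1}}{(h\ell)^d}\leq C(d)\,(q^{1-d}+\ell^{-d}).$$
At most $q^m$ characters have order $q$, so the right-hand side of
(\ref{schur}) is at most $C(d)(1/q_0+r\ell^{-d})$. It remains to choose
$q_0$ and then $\ell$.
\end{proof}

\subsection{The optimal rate}

\begin{theorem}\label{rate}
Let $d\geq m+3$ and $0<\delta<1$. There is $C=C(m,d,\delta)$ such that the
following hold for the program (\ref{ip}).
\begin{description}
\item[(a)] Let $B^{-1}b\geq CD^2\one$ and $1\leq r\leq D$. Let $V$ be any
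space of dimension at most $r$ that does not depend on $N$. The probability
that $\mathcal E$ holds and $J_V>Cr^{1/d}$ is at most $\delta$.
\item[(b)] Let $C\leq r\leq D$. There is a space $V$ of dimension at most
$r$, depending only on $B$ and $r$, with the following property. For every
$N$, the bound $J_V\geq r^{1/d}/C$ holds for all $b\in\nn^m$ outside a
fraction $\delta$ of the classes modulo $B\zz^m$.
\end{description}
\end{theorem}

\begin{proof}
\textbf{(a)} Take $\ell$ from Lemma~\ref{average} with $\gamma=\delta/128$,
and put $T:=24\lceil D^2/\ell\rceil$ and $t^*:=2D+(T+1)d\ell$. Choose $C$
so that $t^*+1\leq CD^2$. Then the points $g+tB\one$, with $g\in G$ and
$0\leq t\leq t^*$, lie in $[0,b]$. Let $\bar b\in G$ be the class of $b$.
For $f\in V$ and $0\leq i\leq T+1$ put
$$F_i(g):=f\big(g+(D+id\ell)B\one\big),\qquad g\in G.$$
Let $W_i$ consist of the functions $F_i$ minus their means, as $f$ ranges
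over $V$. This space does not depend on $N$. Put
$$Z_i:=\tau^+_{W_i}(0)^2+\tau^-_{W_i}(\bar b)^2
+\|\tau^+_{W_i}\|_2^2+\|\tau^-_{W_i}\|_2^2.$$
By Lemma~\ref{average} and Markov's inequality, the probability that
$\mathcal E$ holds and $\frac1T\sum_{i=1}^TZ_i>1/32$ is at most $\delta$.
So assume that $\mathcal E$ holds and that $Z_i\leq1/16$ for at least half
of the indices $1\leq i\leq T$.

Let $f$ be feasible in (\ref{dual}). We subtract the constant $f(0)$, and
may assume $f(b)\geq0$. Let $x\in\nn^d$, and let $\tilde g\in G$ be the
class of $g+Nx$. Then $g+Nx=\tilde g+Bv$ with $0\leq v\leq(\one'x)\one$.
So for integers $t,\tilde t$ in $[0,t^*]$,
\begin{equation}\label{step}
f(\tilde g+\tilde tB\one)\leq f(g+tB\one)+\one'x
\quad\hbox{whenever }\tilde t-t\geq\one'x.
\end{equation}
Similarly $f(b)\leq f(\bar b+tB\one)$. Every element of $G$ is a sum of
fewer than $D$ columns of $N$. It follows that
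$$D\geq F_0\geq F_1\geq\cdots\geq F_{T+1}\geq-D.$$
Hence $\sum_{i=1}^T\|F_{i-1}-F_{i+1}\|_2^2\leq8D^2$, and at most $T/3$ of
these norms exceed $\ell$. Fix an index $i$ with $Z_i\leq1/16$ and
$\|F_{i-1}-F_{i+1}\|_2\leq\ell$.

Write $F_i=\mu+\phi$ with $\mu$ constant and $\phi\in W_i$. Averaging
(\ref{step}) gives
$$F_{i+1}\leq\mu+\mathcal S^-\phi+d\ell,\qquad
F_{i-1}\geq\mu+\mathcal S^+\phi-d\ell.$$
Since $F_{i+1}\leq F_i\leq F_{i-1}$, we obtain
$$|\phi|\leq(F_{i-1}-F_{i+1})+d\ell+|\mathcal S^+\phi|+|\mathcal S^-\phi|.$$
Taking norms gives $\|\phi\|_2\leq(d+1)\ell+\|\phi\|_2/2$, so
$\|\phi\|_2\leq2(d+1)\ell$. Starting from the origin, (\ref{step}) also
gives $\mu+\mathcal S^+\phi(0)\leq d\ell$. Therefore
$$f(b)\leq F_{i+1}(\bar b)\leq2d\ell+\mathcal S^-\phi(\bar b)
-\mathcal S^+\phi(0)\leq2d\ell+\|\phi\|_2/2\leq(3d+1)\ell.$$
By (\ref{dual}), $J_V\leq(3d+1)\ell$.

\vspace{1em}\textbf{(b)}
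The character group of $G$ is a product of $m$ cyclic groups. Choose in it
a product $X$ of intervals with $2^{-m-1}r\leq|X|\leq2^{-m}r$, so that
$|X-X|\leq r$. Let $f_\xi(u)$ be the distance from $\xi(u)$ to zero in
$\rr/\zz$, and let $V$ be spanned by the $f_\xi$ with $\xi\in X-X$.

Put $h:=\lfloor(\delta|X|/4)^{1/d}\rfloor$ and divide $(\rr/\zz)^d$ into
$h^d$ equal cubes. One of them contains $(\xi(N_1),\ldots,\xi(N_d))$ for
$K\geq4/\delta$ elements $\xi$ of $X$. Subtracting one of these elements
from all of them gives a set $\Xi\subset X-X$ of $K$ characters with
$f_\xi(N_k)\leq1/h$ for all $k$. Each $f_\xi$ is subadditive and vanishes
on $B\zz^m$. So $hf_\xi$ is feasible in (\ref{dual}) for $\xi\in\Xi$.

If $J_V<h/6$, then $f_\xi(b)<1/6$ for all $\xi\in\Xi$, and so
$|\sum_{\xi\in\Xi}e(\xi(b))|>K/2$. The mean square of this sum over $G$ is
$K$. Hence this happens for at most a fraction $4/K\leq\delta$ of the
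classes.
\end{proof}

\begin{rem}
For $b$ as in (a), the $D$-dimensional space of all $B\zz^m$-periodic
functions gives Gomory's group relaxation, which is exact \cite{gomory}.
Taking $r=D$ in Theorem~\ref{rate} shows that, on $\mathcal E$, the gap
$J_\bullet$ is typically of order $D^{1/d}$. So the best $r$ equations
chosen without seeing $N$ close a fraction of order $(r/D)^{1/d}$ of it. To
close a constant fraction, any hierarchy needs a constant fraction of the
number of equations of the full group relaxation.
\end{rem}

\end{document}
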